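\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\alow}{\alpha_{\mathrm{low}}}
\DeclareMathOperator{\Pre}{Pre}

\title{A Scalar Proof of Recursive Feasibility and Average Violation Bounds
for Disturbance-Adaptive Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the disturbance-adaptive model predictive control
(DAD-MPC) of Shi and Jones, which applies to linear systems with bounded
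disturbances and a known invariant set from which the state constraint can be
enforced robustly. Their main theorem gives recursive feasibility and, from a
feasible start, an asymptotic bound on the average constraint violation. With
a suitable initialization, the bound holds at every time. We give a simpler
proof under the same assumptions. The set-valued input constraint of DAD-MPC
is shown to be one scalar inequality: the recovery time of the next state must
not exceed the current violation budget. Each part of the theorem then follows
from a short chain of inequalities. The asymptotic bound is stated with an
upper limit, and an example shows that the ordinary limit need not exist.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) of an uncertain system has to balance cost
against constraint satisfaction. Robust designs exclude every violation,
while stochastic designs limit the probability of a violation at each step. A
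third option is to limit the fraction of time that the state spends outside
its constraint set. The controller can then take more risk after a period with
few violations.

Several schemes pursue this option. \citet{korda2012,korda2014} let the record
of past violations determine a constraint on the first predicted step, and
maintain feasibility through invariant sets and their nested pre-sets.
\citet{fleming2017} bound the violations in every window of a given length.
\citet{shi2025} introduce DAD-MPC, which couples a first-step robust invariance
(FRI) constraint, derived from \citet{korda2012}, with a confidence variable.
This variable follows the recursion of adaptive conformal inference
\citep{gibbs2021}. Summing that recursion turns a lower bound on the variable
into an upper bound on the average loss. \citet{lekeufack2024} and
\citet{shi2026} use the same device, but they assume that a safe fallback is
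available, so their results do not cover the feasibility of the FRI constraint.

The only proof of the DAD-MPC guarantees that we know of is the original one
\citep[Theorem~1]{shi2025}. It establishes feasibility by distinguishing
whether the index of the target set falls, stays or rises. A conditional
safety constraint is treated separately, both at the initial time and in the
recursion. The confidence variable is then bounded by contradiction, and two
lemmas convert this bound into the violation bounds.

In this paper, we derive the same guarantees by comparing two numbers, a
recovery time and a violation budget. The recovery time is a variant of the
index used in robust minimum-time control \citep{blanchini1992,mayne1997}.
Comparing a state-dependent requirement with a running credit is the idea
behind progress measures for energy games \citep{brim2011}. Our contribution
is to apply these ideas to DAD-MPC, under its original assumptions of bounded
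disturbances and a known invariant set:
\begin{itemize}
\item We rewrite the whole FRI constraint, including its conditional part, as
one scalar inequality.
\item We obtain both feasibility and the violation bounds from this
inequality, without cases on the motion of the index and without an argument
by contradiction.
\item We show by example that the limits in the original statement have to be
read as a lower and an upper limit.
\end{itemize}

\noindent\textbf{Notation}: We write $\N=\{0,1,\dots\}$, $\N_+=\{1,2,\dots\}$,
$\N_i^j=\{i,\dots,j\}$ and $[z]_+=\max\{z,0\}$, and we set
$\lfloor\pm\infty\rfloor=\pm\infty$.

\section{Problem Statement}

The setting is that of \citet{shi2025}. The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with state $x_t\in\R^{n_x}$, input $u_t\in\cU\subseteq\R^{n_u}$ and
disturbance $w_t\in\R^{n_x}$.

\begin{assumption}\label{as:w}
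The pair $(A,B)$ is stabilizable, the controller has access to $x_t$, and
every $w_t$ lies in a known compact polyhedron $\W$.
\end{assumption}

The state constraint is a polyhedron $\cX$. Let $v_t=1$ if $x_t\notin\cX$ and
$v_t=0$ otherwise, and let $V_t:=\frac1t\sum_{i=1}^t v_i$. Given a target
$\alpha\in[0,1)$, the asymptotic violation bound is
\begin{equation}\label{eq:asy}
\limsup_{t\to\infty}V_t\le\alpha,
\end{equation}
and the robust violation bound is
\begin{equation}\label{eq:rob}
V_t\le\alpha,\quad\forall t\in\N_+ .
\end{equation}
\citet{shi2025} write $\lim$ for the $\limsup$ in~\eqref{eq:asy}, and also for
the $\liminf$ in Theorem~\ref{thm:main} below. The two versions agree whenever
the limits exist. Section~\ref{sec:example} shows that the assumptions do not
imply their existence.

\section{Scalar Analysis of DAD-MPC}

Section~\ref{sec:controller} recalls the controller, which we leave unchanged.
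Section~\ref{sec:guarantees} states its guarantees, rewrites the FRI
constraint in scalar form, and gives the proof.

\subsection{The controller and its FRI constraint}\label{sec:controller}

The states that can be steered robustly into a set $\mathcal M$ in one step
form the pre-set
\[
\Pre(\mathcal M):=\{x\mid\exists u\in\cU:\ Ax+Bu+w\in\mathcal M,\
\forall w\in\W\}.
\]
By its definition, $\Pre$ preserves inclusions.

\begin{assumption}\label{as:rci}
A nonempty set $\cS_1$ is known that satisfies
\begin{equation}\label{eq:rci}
\cS_1\subseteq\Pre(\cS_1\cap\cX).
\end{equation}
\end{assumption}

For a chosen $n_s\in\N_+$, let
\begin{equation}\label{eq:layers}
\cS_{k+1}:=\Pre(\cS_k),\quad k\in\N_1^{n_s-1}.
\end{equation}
The remaining parameters are a rate $\eta\in(0,\infty)$, an initial value
$\alpha_0\in\R$ of the confidence variable $\alpha_t$, and a threshold
$\alow\in[-\infty,\infty]$. They determine the index
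\[
r_t:=\max\left\{\min\left\{\left\lfloor
\frac{\alpha_t-\alow}{c}\right\rfloor,n_s\right\},1\right\},
\qquad c:=\eta(1-\alpha)>0.
\]
The FRI input set $\UU(x_t,\alpha_t)$ consists of those $u\in\cU$ that
satisfy, for all $w\in\W$,
\begin{subequations}\label{eq:fri}
\begin{align}
&Ax_t+Bu+w\in\cS_{r_t},\\
&Ax_t+Bu+w\in\cX\quad\text{if }\alpha_t<\alow+c.\label{eq:cond}
\end{align}
\end{subequations}
We denote by $\Pi$ the set of pairs $(x_t,\alpha_t)$ with
$\UU(x_t,\alpha_t)\ne\emptyset$.

\begin{algo}[DAD-MPC]\label{alg}
For $t=0,1,\dots$, as long as $(x_t,\alpha_t)\in\Pi$:
\begin{itemize}
\item[1)] Apply an input $u_t\in\UU(x_t,\alpha_t)$.
\item[2)] Observe $x_{t+1}$ and set
\begin{equation}\label{eq:update}
\alpha_{t+1}=\alpha_t+\eta(\alpha-v_{t+1}).
\end{equation}
\end{itemize}
\end{algo}

In practice, the input in step 1) is selected by an MPC problem whose
estimated disturbance set depends on $\alpha_t$. We allow any selection, so the
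cost, the horizon and the estimator are arbitrary.

\subsection{Feasibility and violation bound guarantees}\label{sec:guarantees}

\begin{thm}[{\citealp[Theorem~1]{shi2025}}]\label{thm:main}
Let Assumptions~\ref{as:w} and~\ref{as:rci} hold, and apply
Algorithm~\ref{alg} to~\eqref{eq:sys}. For every disturbance sequence in $\W$:
\begin{itemize}
\item[I.] $x_0\in\cS_{r_0}$ implies $(x_0,\alpha_0)\in\Pi$.
\item[II.] For each $t\in\N$, $(x_t,\alpha_t)\in\Pi$ implies
$(x_{t+1},\alpha_{t+1})\in\Pi$.
\item[III.] Let $(x_0,\alpha_0)\in\Pi$ and let $\alow$ be finite. Then
$\liminf_{t\to\infty}\alpha_t/t\ge0$, and~\eqref{eq:asy} is satisfied. If
moreover $\alpha_0\le\alow$, then $\alpha_t\ge\alpha_0$ for all $t$,
and~\eqref{eq:rob} is satisfied.
\end{itemize}
\end{thm}

For the proof, put $\cS_0:=\cS_1\cap\cX$, and define the \emph{recovery time}
and the \emph{violation budget} by
\[
d(x):=\min\{k\in\N_0^{n_s}\mid x\in\cS_k\},\qquad
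b_t:=\frac{[\alpha_t-\alow]_+}{c}.
\]
The function $d$ is defined on the union of the sets $\cS_k$, and a statement
$d(x)\le b$ includes the claim that $x$ lies in this union.
Lemma~\ref{lem:scalar} expresses the FRI constraint in these terms.

\begin{lem}\label{lem:scalar}
Under Assumption~\ref{as:rci},
\begin{equation}\label{eq:scalar}
\UU(x_t,\alpha_t)=\{u\in\cU\mid d(Ax_t+Bu+w)\le b_t,\ \forall w\in\W\},
\end{equation}
and this set is nonempty whenever $d(x_t)\le b_t+1$.
\end{lem}

\begin{proof}
By~\eqref{eq:rci}, $\cS_1\subseteq\Pre(\cS_1)$. Applying $\Pre$ repeatedly, we
get $\cS_0\subseteq\cS_1\subseteq\dots\subseteq\cS_{n_s}$. Hence $d(y)\le b_t$
means $y\in\cS_{\min\{\lfloor b_t\rfloor,n_s\}}$. This set is
$\cS_{r_t}\cap\cX$ when $b_t<1$, which is the condition in~\eqref{eq:cond},
and it is $\cS_{r_t}$ otherwise. So~\eqref{eq:scalar} restates~\eqref{eq:fri}.

Now let $k:=d(x_t)\le b_t+1$. Some $u\in\cU$ steers $x_t$ robustly into
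$\cS_{[k-1]_+}$, by~\eqref{eq:rci} for $k\le1$ and by~\eqref{eq:layers} for
$k\ge2$. Since $[k-1]_+\le b_t$, this input lies in the set~\eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\alpha\ge\alpha v_{t+1}$, the update~\eqref{eq:update} gives
\begin{equation}\label{eq:step}
\alpha_{t+1}\ge\alpha_t-c\,v_{t+1},\quad\text{and hence}\quad
b_t\le b_{t+1}+1 .
\end{equation}

\noindent I. We have $d(x_0)\le r_0\le b_0+1$, so Lemma~\ref{lem:scalar}
applies.

\smallskip
\noindent II. By~\eqref{eq:scalar} and~\eqref{eq:step},
$d(x_{t+1})\le b_t\le b_{t+1}+1$, so Lemma~\ref{lem:scalar} applies.

\smallskip
\noindent III. By II, the algorithm never stops. Since $\cS_0\subseteq\cX$, we
have $v_{t+1}\le d(x_{t+1})\le b_t$, and~\eqref{eq:step} yields
\[
\alpha_{t+1}\ge\alpha_t-c\,b_t=\min\{\alpha_t,\alow\}.
\]
Iterating this inequality and summing~\eqref{eq:update}, we obtain for all
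$t\in\N_+$
\begin{equation}\label{eq:final}
\alpha_t\ge\min\{\alpha_0,\alow\},\qquad
V_t=\alpha+\frac{\alpha_0-\alpha_t}{\eta t}
\le\alpha+\frac{[\alpha_0-\alow]_+}{\eta t}.
\end{equation}
Letting $t\to\infty$ gives the two asymptotic claims. For $\alpha_0\le\alow$,
\eqref{eq:final} reads $\alpha_t\ge\alpha_0$ and $V_t\le\alpha$.
\end{proof}

In words, the controller may only move to states whose recovery it can afford.
One step lowers the budget by at most one, and a positive recovery time can
always be lowered by one, so recovery stays affordable. A violating state has
recovery time at least one, so the same inequality $d(x_{t+1})\le b_t$ also
prevents the budget from being overdrawn. Two elementary steps are shared with
the proof of \citet{shi2025}, namely the nesting of the pre-sets and the
summation of~\eqref{eq:update}. The estimates~\eqref{eq:final} also follow
from their argument.

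\begin{remark}
Stabilizability and the geometry of $\cX$, $\cU$ and $\W$ were not used. The
proof is unchanged if $Ax+Bu+w$ is replaced throughout by any map $f(x,u,w)$
for which Assumption~\ref{as:rci} holds, in line with
\citet[Remark~1]{shi2025}. The indicator entered only through
$v_t\le\min\{1,d(x_t)\}$. It can therefore be replaced by any loss of the
state that takes values in $[0,1]$ and vanishes on $\cX$. Loss functions were
used to measure violations by \citet{korda2014}.
\end{remark}

\section{An Example Without a Limit}\label{sec:example}

This section shows that $\limsup$ and $\liminf$ cannot be replaced by ordinary
limits in Theorem~\ref{thm:main}. It is not needed for the proof. Take the
scalar system $x_{t+1}=u_t+w_t$ with $x_0=0$ and
\[
\cX=\cU=\W=[-1,1],\quad\cS_1=[-2,2],\quad n_s=1,\quad
\alpha=\tfrac12,\quad\eta=2,\quad\alpha_0=\alow=0 .
\]
Both assumptions hold, with $u=0$ verifying~\eqref{eq:rci}. The FRI input set
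is $\{0\}$ for $\alpha_t<1$ and $[-1,1]$ for $\alpha_t\ge1$. Let the
controller minimize $(u-1)^2$ over this set. If $w_t=0$, then $x_{t+1}\in\cX$
and $\alpha_{t+1}=\alpha_t+1$. If $w_t=1$ and $\alpha_t\ge1$, then $x_{t+1}=2$
and $\alpha_{t+1}=\alpha_t-1$.

Choose $w_t=1$ when $2\cdot3^j\le t<3^{j+1}$ for some $j\in\N$, and $w_t=0$
otherwise. Then $\alpha_1=1$. By induction on $j$, the variable $\alpha_t$
rises from $1$ at $t=3^j$ to $3^j+1$ at $t=2\cdot3^j$, and falls back to $1$
at $t=3^{j+1}$. Thus $\alpha_t/t$ tends to $0$ along $t=3^j$ and to $\frac12$
along $t=2\cdot3^j$. Along the same subsequences,
$V_t=\frac12-\frac{\alpha_t}{2t}$ tends to $\frac12$ and $\frac14$. Neither
limit exists, although all hypotheses of Theorem~\ref{thm:main}.III hold.

\section{Conclusion}

The FRI constraint of DAD-MPC says that the recovery time of every possible
next state is at most the current violation budget. Under the assumptions of
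\citet{shi2025}, this inequality gives initial feasibility, recursive
feasibility and both average violation bounds in a few lines. The long-run
average itself need not converge, so the asymptotic guarantee concerns its
upper limit.

\end{document}
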